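\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\op}{\mathrm{o}_{\mathsf{P}}}
\newcommand{\Op}{\mathrm{O}_{\mathsf{P}}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Trimmed 2SLS with Many Controls: When the Outlier Rule No Longer Determines the Estimate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
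Applied researchers guard against outliers by dropping observations with large two stage least squares (2SLS) residuals. Existing theory recommends iterating this rule to a fixed point and gives that point a normal limit when the dimension is fixed. This paper shows that, with $d$ controls and $n$ observations, the rule stops determining the estimate once $d$ passes $n^{1/2}$. There are three results, all for normal errors. First, take a normal instrument and any $d=\oo(n)$ controls whose leverages are of larger order than $(\log n/n)^{1/2}$. Even without outliers, the $t$-statistics of the exact fixed points become dense in the real line, and a polynomial-time algorithm finds such fixed points. In panels of large fixed length they can be inconsistent. Second, the threshold is sharp up to logarithms. For an arbitrary design, all regular fixed points obey the classical expansion up to the maximal leverage times a power of $\log n$. The bound extends to a growing number of arbitrary outliers in the outcome and the endogenous regressor. Third, with a normal instrument, any rule specified in advance as a function of the full-sample standardised residuals admits an exact Hausman-type test and a simple standard error, also when $d$ is proportional to $n$. The upper bound rests on a new contraction inequality for residual empirical processes.

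\bigskip\noindent
\textbf{JEL Classification:} C23, C26, C36. \\
\textbf{Keywords:} Outlier robustness; Trimmed 2SLS; Many controls; Fixed effects; Fixed point; Empirical processes.
\end{abstract}

\section{Introduction}
A reader of an empirical paper has good reason to be wary when observations have been removed, since a few deletions can reverse a finding; see Broderick et al.\ (2020). The usual answer is to remove them by a mechanical rule, such as dropping standardised residuals beyond $1.96$. The most convincing sample is then a fixed point of the rule. At the reported estimate every retained residual is inside the cut-off and every discarded one is outside, and anyone with the data can verify this.

Jiao (2026) supplies the theory for this practice in instrumental variables regression. For a fixed number of regressors and no outliers, each round of trimming shrinks the error of the previous 2SLS estimate by a constant factor. The iteration therefore forgets its start and has a single normal limit, which yields adjusted standard errors and a Hausman-type robustness test. Applications, however, tend to have many controls. The regression of Acemoglu et al.\ (2019) re-examined in that paper has more than $200$ country and year effects, while the square root of its sample size is about $79$. We ask whether the outlier rule still determines the estimate in such designs. The paper makes three contributions.

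First, we show that it does not once the number of controls $d$ is well above $n^{1/2}$. A researcher can choose a trial value of the coefficient, trim by a simple exchange algorithm with that value imposed, and compute 2SLS on the resulting sample. That sample is an exact fixed point, and its estimate retains a fixed fraction of the chosen error. The error can be as large as $d/(n\log n)^{1/2}$ standard errors, up to a constant. Hence the adjusted $t$-test and the robustness test can each be made to accept or to reject. The share of discarded observations and the estimated error variance have their usual limits, so neither reveals the choice. In panels of large fixed length the estimate can converge to any point of an interval around the truth.

Second, we prove a bound in the other direction. Call a fixed point regular if it retains at least half of the variation in every linear combination of the instrument and the controls. For an arbitrary control matrix, all regular fixed points satisfy the fixed-dimensional expansion up to the maximal leverage times a power of $\log n$. So $n^{1/2}$ is the right threshold, apart from logarithms. Regularity can be checked from the data, and no consistent initial estimator is assumed. The bound also allows arbitrary outliers in the outcome and the endogenous regressor, a case that Jiao (2026) leaves for future work.

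Third, we give inference that survives beyond the threshold. Suppose the instrument is normal and the retained sample is a pre-specified function of the full-sample standardised residuals. Then a Hausman-type statistic has an exact Student distribution, for any controls and any instrument strength. An explicit standard error for the trimmed estimate remains valid when $d$ is proportional to $n$.

The dependence of one-step trimming on its start was found by Ruppert and Carroll (1980); see also Welsh and Ronchetti (2002). Johansen and Nielsen (2013, 2016) showed that iteration removes it in ordinary regression. Chen and Bien (2020) condition on the trimming event, and Forneron (2023) and Klooster and Zhelonkin (2024) construct other robust procedures for instrumental variables. M-estimation in growing dimension goes back to Huber (1973), Portnoy (1985) and Mammen (1989) for smooth scores, and Lei et al.\ (2018) reach the proportional regime under strong convexity. For discontinuous scores, Welsh (1989) and He and Shao (2000) need roughly $d^3=\oo(n)$. Galvao et al.\ (2020) reach the square-root rate for quantile regression with individual effects. The boundary $d\asymp n^{1/2}$ is familiar as the point where an incidental parameter bias appears, as in Cattaneo et al.\ (2019). Our errors are symmetric and the failure is of another kind: the estimating equations have solutions on both sides of the truth, many standard errors apart.

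The mechanism is that a retained observation pulls the fit towards itself. Its closest precedent is in clustering. Telgarsky and Vattani (2010) noted that single exchanges leave a gap around the cluster boundaries. Silva-S\'anchez and Lederman (2025) showed that almost every partition is a fixed point of $k$-means when noise and dimension are very large. Exchange algorithms for trimmed regression are due to Hawkins (1994); see also Hawkins and Olive (1999). We borrow the exchange idea. What we add is its first-order effect on a single coefficient when $d/n\to0$, and the threshold at which this effect begins.

The upper bound needs a new empirical process argument. A union bound over all fitted values is too crude, because an arbitrary design has directions that are concentrated on few observations. We instead reveal the errors in stages, leaving those nearest to the cut-off until last, and adjust the fit after each stage. This produces an approximate fixed point whose borderline residuals behave like independent variables. The trimming map contracts towards it.

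In \S\ref{s:model} we set out the model and the algorithms. The main results are in \S\ref{s:main} and the empirical process results in \S\ref{s:ep}. Limitations are discussed in \S\ref{s:end}. Appendix \ref{a:ineq} collects known inequalities, and Appendices \ref{a:ep} and \ref{a:main} contain the proofs.

\section{Model and trimming procedures}\label{s:model}
\subsection{Model}
There is one endogenous regressor $x_i$, one instrument $z_i$ and a vector $w_i$ of $d=d_n$ controls:
\begin{equation}\label{e:model}
y_i=x_i\beta+w_i'\gamma+u_i,\qquad x_i=z_i\pi+w_i'\gamma_x+r_i,\qquad i=1,\dots,n.
\end{equation}
Stack the data as $y,x,z,W$ and put $Z=(z,W)$. Let $h_-$ and $h_+$ be the smallest and largest leverages $w_i'(W'W)^{-1}w_i$, and let $h$ be the largest leverage of $Z$. If $W$ includes dummies for a partition into groups of size at most $T$, then $h_-\ge1/T$ whatever the other controls are.

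Let $U$ be standard normal with density $\f$, and define
\[
\psi_t=\Pb(|U|\le t),\qquad \tau_t=\E U^21_{(|U|\le t)}=\psi_t-2t\f(t).
\]
At the cut-off $t=c$ we drop the subscript and write $\varsigma^2=\tau/\psi$ and $\varrho=2c\f(c)/\psi=1-\varsigma^2$. For $c=1.96$ we have $\varrho\approx0.24$. We shall use that
\begin{equation}\label{e:mono}
t\mapsto\tau_t/(t^2\psi_t)\quad\text{has a negative derivative and lies below }1/3.
\end{equation}
Indeed, this ratio is $\E X^2$ for a density proportional to $\exp(-t^2x^2/2)$ on $[-1,1]$, and its derivative is $-t\,\mathsf{Var}(X^2)$.

Throughout, $L=\log n$. The Euclidean and spectral norms are $\|\cdot\|$, and the maximum norm is $\|\cdot\|_\infty$. Scalar functions act on vectors coordinatewise. ``With high probability'' means with probability tending to one, and $C$ denotes constants that do not depend on $n$.

\subsection{Trimming algorithms and their fixed points}
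For a set $S$ of $|S|$ observations, let $D_S$ be the diagonal matrix of its indicator. Let $P_S$ be the orthogonal projection onto the vectors that are supported on $S$ and orthogonal to $W$. If $W'D_SW$ is invertible and $z'P_Sx\ne0$, then 2SLS on $S$ gives
\[
\widehat\beta_S=\frac{z'P_Sy}{z'P_Sx},\qquad
\widehat\sigma_S^2=\frac{\|P_S(y-x\widehat\beta_S)\|^2}{\varsigma^2|S|},
\]
together with an estimate $\widehat\gamma_S$. The residuals $y_i-x_i\widehat\beta_S-w_i'\widehat\gamma_S$ are defined for all $n$ observations. The full-sample estimate is $\widetilde\beta$ and its residual vector is $\widetilde e$.

\begin{algorithm}\label{alg:iter}
(\textbf{Iterated 2SLS}, Jiao 2026). Start from the residuals $\widetilde e$ and the scale $n^{-1/2}\|\widetilde e\|$. \\
1. Let $S$ hold the observations whose absolute residual is at most $c$ times the scale. \\
2. Compute 2SLS on $S$, update all $n$ residuals, and set the scale to $\widehat\sigma_S$. \\
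3. Repeat. The estimate after $m$ rounds is $\widehat\beta^{(m)}$.
\end{algorithm}

A set $S$ is a \emph{fixed point} if step 2 followed by step 1 returns $S$ exactly. It is \emph{regular} if $Z'D_SZ\ge Z'Z/2$. Regularity rules out, for example, a sample that discards most of one group.

For fixed $d$, the expansions of Jiao (2026) take the form
\begin{equation}\label{e:jiao}
\widehat\beta^{(m+1)}-\beta=\varrho(\widehat\beta^{(m)}-\beta)+\frac{K_n}{\psi}+\op(n^{-1/2}),
\qquad K_n=\frac1{n\pi}\sum_{i=1}^nz_iu_i1_{(|u_i|\le\sigma c)},
\end{equation}
for a standardised instrument. The recursion converges to $K_n/\tau$. The corresponding adjusted standard error and $t$-statistic at a fixed point are
\[
\se_S^2=\frac{|S|}{n\tau}\,\frac{\widehat\sigma_S^2\,z'P_Sz}{(z'P_Sx)^2},
\qquad \mathcal T_S=\frac{\widehat\beta_S-\beta}{\se_S}.
\]

The second algorithm trims with the coefficient held at a trial value.

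\begin{algorithm}\label{alg:exch}
(\textbf{Exchange at a trial value}). Choose $\beta_0$. For non-empty $S$ put
\[
\RSS(S)=\|P_S(y-x\beta_0)\|^2,\qquad \Psi(S)=\RSS(S)/|S|^q,\qquad q=c^2/\varsigma^2 .
\]
1. Regress $y-x\beta_0$ on $W$. Let $S$ hold the observations whose absolute residual is at most $c$ times the root mean square residual. \\
2. If adding or removing one observation gives a value below $(1-h_-/n)\Psi(S)$, make the first such exchange. \\
3. Repeat step 2 until no exchange is possible, and return $S$.
\end{algorithm}

\section{The main results}\label{s:main}
After the assumptions we construct fixed points far from the truth. We then bound how far any regular fixed point can be, and finally turn to inference.

\subsection{Assumptions}
\begin{assumption}\label{ass}
$(i)$ The pairs $(u_i,r_i)$ are i.i.d.\ with a fixed centred normal law such that $\mathsf{Var}(u_i)=\sigma^2$ and $\mathsf{Var}(u_i\mid r_i)>0$. \\
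$(ii)$ $W$ is non-random with rank $d$, and its span contains the constants. \\
$(iii)$ The cut-off $c\ge1$ is fixed, and $|\pi|$ is bounded away from zero and infinity. \\
$(iv)$ The instrument satisfies one of the following: \\
\indent $(R)$ the $z_i$ are i.i.d.\ $\mathsf N(0,1)$ and independent of the errors; \\
\indent $(F)$ $z$ is non-random with $W'z=0$, $\|z\|^2=n$ and $\|z\|_\infty=\OO(L^{1/2})$.
\end{assumption}

Normal errors are the reference model under which the cut-off and the correction factors are calibrated. Least squares is the special case $r_i=0$. Adding a combination of the controls to $z$, or rescaling $z$, changes none of the procedures. The first two conditions in $(F)$ are therefore normalisations. If $d/n\to0$, an instrument of type $(R)$ satisfies $(F)$ after normalisation, and $h\le h_++CL/n$, both with high probability.

\subsection{Fixed points with many controls}
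The data in this subsection contain no outliers.

\begin{theorem}\label{t:stall}
Suppose Assumption \ref{ass} holds with $(R)$, that $d/n\to0$, and that $h_-(n/L)^{1/2}\to\infty$. There is a constant $\kappa_0>0$ such that the following holds for every non-random sequence with $|b_n|\le\kappa_0h_-L^{-1/2}$. \\
$(a)$ Run Algorithm \ref{alg:exch} at $\beta_0=\beta+b_n$. With high probability it stops within $n^{3/2}$ exchanges, and its output $S$ is a fixed point of Algorithm \ref{alg:iter}. In probability, $|S|/n\to\psi$, $\widehat\sigma_S\to\sigma$ and $n\pi^2\tau\,\se_S^2\to\sigma^2$. Moreover
\begin{equation}\label{e:stall}
\widehat\beta_S-\beta=\varrho\,b_n+\frac{K_n}{\psi}+\op(|b_n|+n^{-1/2}).
\end{equation}
$(b)$ If also $nh_+^3L^4\to0$, then with high probability there is a regular fixed point with the same limits and the same expansion.
\end{theorem}

Expansion (\ref{e:stall}) is a single step of the recursion (\ref{e:jiao}) from the initial error $b_n$. With few controls, further steps would remove the term $\varrho b_n$. Here further steps change nothing. The reason is that the exchanges leave a gap of order $h_-$ on each side of the cut-off, and re-estimating $\beta$ moves the residuals by less than this gap. Part $(a)$ uses nothing about the controls except their number and their smallest leverage.

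\begin{corollary}\label{c:dense}
Under the conditions of Theorem \ref{t:stall}$(a)$, fix $A,\epsilon>0$. With high probability every point of $[-A,A]$ is within $\epsilon$ of $\mathcal T_S$ for some fixed point $S$. With high probability there are also fixed points with $\mathcal T_S$ of either sign and $|\mathcal T_S|\ge h_-(n/L)^{1/2}/C$. Both statements hold as well for the Hausman-type statistic $(\widehat\beta_S-\widetilde\beta)/\{(1-\tau)^{1/2}\se_S\}$.
\end{corollary}

For a panel with individual effects, $N$ units and $T\to\infty$ periods, the condition is $N/(T\log n)\to\infty$. When $T$ stays fixed the ambiguity does not shrink at all.

\begin{theorem}\label{t:panel}
Suppose Assumption \ref{ass} holds with $(R)$ and fixed $\pi$, and that $W$ consists of dummies for $N$ groups of size $T$. For each sufficiently large fixed $T$ there is $b_T>0$ with the following property. For every $|b|\le b_T$, with high probability as $N\to\infty$, there is a fixed point $S$ with $|S|\ge n/2$ and
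\[
\widehat\beta_S=\beta+b+\Op(n^{-1/2}).
\]
\end{theorem}

\subsection{The spread of the fixed points and the threshold}
We now allow up to $n_o$ of the pairs $(y_i,x_i)$ to be replaced by arbitrary values. Their positions and values may depend on the whole sample. Fixed points are computed from the altered data, while $K_n$ refers to the original errors.

\begin{theorem}\label{t:upper}
Suppose Assumption \ref{ass} holds with $(F)$ and that $hL^5\to0$. \\
$(a)$ Let $n_o\le n^{1/2}$ and $n_oh\to0$. Uniformly over all replacements and all regular fixed points, $\widehat\sigma_S\to\sigma$ in probability and
\begin{equation}\label{e:upper}
\widehat\beta_S-\beta=\frac{K_n}{\tau}
+\Op\Big(hL^4+\frac{n_oL^{1/2}}{n}+\frac{n_o^{1/2}h^{3/4}L^{3/2}}{n^{1/4}}\Big)+\op(n^{-1/2}).
\end{equation}
$(b)$ Let $n_o=0$ and $n^{1/2}hL^4\to0$. Then Algorithm \ref{alg:iter} satisfies, for a constant $C$,
\[
\sup_{m\ge CL}\big|\widehat\beta^{(m)}-\beta-K_n/\tau\big|=\op(n^{-1/2}).
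\]
The $t$-statistics of these iterates and of all regular fixed points are uniformly within $\op(1)$ of one asymptotically standard normal variable.
\end{theorem}

Part $(b)$ covers the iterates whether or not they reach an exact fixed point. Theorems \ref{t:stall} and \ref{t:upper} together give the threshold.

\begin{corollary}\label{c:threshold}
Suppose Assumption \ref{ass} holds with $(R)$, there are no outliers, and $h_-$ and $h_+$ are both of order $d/n$. \\
$(a)$ If $d=\oo(n^{1/2}/L^4)$, all regular fixed points give the same estimate up to $\op(n^{-1/2})$. \\
$(b)$ If $d/(nL)^{1/2}\to\infty$ and $d=\oo(n^{2/3}/L^{4/3})$, the range of the estimates at regular fixed points is $\Op(dL^4/n)$. It is at least $d/(CnL^{1/2})$ with high probability, and so exceeds any fixed number of standard errors.
\end{corollary}

\begin{remark}
If $h$ is of order $d/n$, the outlier terms in (\ref{e:upper}) are negligible when $n_o$ is of smaller order than both $(n/L)^{1/2}$ and $n/(d^{3/2}L^3)$. No bound on the outlying values of $x_i$ is needed. The residuals are made orthogonal to $Z$, so a retained outlier contributes at most $c\widehat\sigma_S$ times its row of $Z$ to the estimating equations. Such outliers can still distort $z'P_Sx$, and with it the standard error.
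\end{remark}

\subsection{Inference and a Hausman-type test with any number of controls}
Above the threshold, inference has to refer to the rule that selected the sample. Let $S$ be a pre-specified measurable function of $\widetilde e/\|\widetilde e\|$ and $W$. Examples are one round of Algorithm \ref{alg:iter}, trimming by studentised residuals, and Algorithm \ref{alg:exch} at $\beta_0=\widetilde\beta$. Write $\bar z$ for the residual of $z$ on $W$, and put
\[
\vartheta=\frac{\widetilde e'P_S\widetilde e}{\widetilde e'\widetilde e},\qquad
\mathcal R=\frac{z'P_S\widetilde e}{\|\bar z\|\,\|\widetilde e\|\,\{\vartheta(1-\vartheta)\}^{1/2}},\qquad
v_S^2=\frac{\|\bar z\|^2\|\widetilde e\|^2}{n-d}\Big\{\frac1{(\bar z'x)^2}+\frac{\vartheta(1-\vartheta)}{(z'P_Sx)^2}\Big\}.
\]
The numerator of $\mathcal R$ equals $z'P_Sx\,(\widehat\beta_S-\widetilde\beta)$, so $\mathcal R$ is a standardised Hausman contrast.

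\begin{theorem}\label{t:exact}
Suppose Assumption \ref{ass} holds with $(R)$, that $n-d\ge3$, and that $0<\vartheta<1$ almost surely. \\
$(a)$ The statistic $(n-d-2)^{1/2}\mathcal R/(1-\mathcal R^2)^{1/2}$ has exactly the Student distribution with $n-d-2$ degrees of freedom. This holds for every $\pi$ for which $\widetilde\beta$ is almost surely defined. \\
$(b)$ Let $n-d\to\infty$, and suppose $\tr P_S\ge(n-d)/C$ with high probability. Then $(\widehat\beta_S-\beta)/v_S\overset{\mathsf D}{\to}\mathsf N(0,1)$.
\end{theorem}

For fixed $d$ and one round of trimming, $n\pi^2v_S^2/\sigma^2\to1+\tau(1-\tau)/\psi^2$, which is the one-step factor of Jiao (2026). The proof is a conditioning argument of the kind used by Milliken and Graybill (1970). As in Imbens and Rosenbaum (2005), the randomness comes from the instrument.

\section{Residual empirical processes in growing dimension}\label{s:ep}
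Let $V\subset\mathbb R^n$ be a subspace that contains the constants. Let $H$ be its projection matrix and $h=\max_jH_{jj}$, so that $h\ge1/n$ and $\dim V\le nh$. Take $\sigma=1$ and put $\delta=hL^2$. The location and scale scores are
\[
\chi_1(e,s)=e\,1_{(|e|\le cs)},\qquad \chi_2(e,s)=(e^2-\varsigma^2s^2)1_{(|e|\le cs)},
\]
and $\chi_p(e)=\chi_p(e,1)$. The first result constructs the approximate fixed point and gives the contraction inequality.

\begin{theorem}\label{t:anchor}
Let $u\sim\mathsf N(0,I_n)$ and $hL^3\to0$. There is a measurable $a^*=a^*(u)\in V$ with $\|a^*\|_\infty\le C(hL)^{1/2}$ and the following properties. Put $e^*=u-a^*$ and $S^*=\{j:|e^*_j|\le c\}$. For large $n$, statements $(a)$ and $(b)$ hold with probability at least $1-n^{-2}$. \\
$(a)$ $\|H\chi_1(e^*)\|\le Cn^{1/2}\delta$. \\
$(b)$ Consider any $\Delta\in V$, $\zeta\ge0$ and set $S$ such that $|e_j^*-\Delta_j|\le c+\zeta$ on $S\setminus S^*$ and $|e_j^*-\Delta_j|\ge c-\zeta$ on $S^*\setminus S$. For all of these simultaneously,
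\[
\|HD_Se^*\|\le0.49\,\|\Delta\|+Cn^{1/2}(\zeta+\delta).
\]
$(c)$ For non-random $g\in V$ with $\|g\|^2=n$,
\[
|\tau g'a^*-g'\chi_1(u)|+\Big|\sum_{j=1}^n\{\chi_2(e_j^*)-\chi_2(u_j)\}\Big|\le Cn\delta+\op(n^{1/2}).
\]
The constants are uniform over cut-offs $c$ in a compact subset of $(0,\infty)$.
\end{theorem}

The factor $0.49$ comes from $2\sup_x|x|\f(x)=2\f(1)<0.484$. It is below the factor $1/2$ in the definition of regularity for every cut-off.

The second result is a standard increment bound for the two scalar equations. For $\theta=(a,b,s)$ let $F_{p,i}(\theta)=\chi_p(u_i-br_i-a_i,s)$, and denote its mean by $\mu_p(a_i,b,s)$. Let $\Theta$ be given by $a\in V$, $\|a\|\le n^{1/2}$, $|b|\le1$ and $s$ in a compact subset of $(0,\infty)$.

\begin{lemma}\label{l:incr}
Suppose Assumption \ref{ass}$(i)$ holds and $g\in\mathbb R^n$ is non-random. With high probability, for $p=1,2$ and all $\theta,\theta^\dagger\in\Theta$,
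\[
\Big|\frac1n\sum_{i=1}^ng_i\{F_{p,i}(\theta)-F_{p,i}(\theta^\dagger)-\mu_p(a_i,b,s)+\mu_p(a_i^\dagger,b^\dagger,s^\dagger)\}\Big|
\le C\|g\|_\infty\{(hL\,\mathsf d)^{1/2}+hL\},
\]
where $\mathsf d=n^{-1/2}\|a-a^\dagger\|+|b-b^\dagger|+|s-s^\dagger|$.
\end{lemma}

\section{Conclusion and discussion}\label{s:end}
With few controls, checking that a regular sample obeys the outlier rule is enough to pin down the estimate to first order. This remains true when a moderate number of outcomes and regressors are arbitrary. Once the number of controls is well above $n^{1/2}$ the check is no longer enough, since samples that pass it exactly can produce any $t$-statistic. The algorithm and its starting point are then part of the definition of the estimator, and should be fixed in advance and reported.

Several questions remain open. Theorem \ref{t:stall} does not say that Algorithm \ref{alg:iter}, started from full-sample 2SLS, ends at a distant fixed point. We have not determined the limit law of that particular path above the threshold. The two bounds differ by a power of $\log n$, and regularity of the distant fixed points is proved only for $d$ up to about $n^{2/3}$. The errors are normal and the model is just identified. Theorems \ref{t:stall}, \ref{t:panel} and \ref{t:exact} also use a normal instrument. The dynamic, overidentified panel of Acemoglu et al.\ (2019) motivates the question but does not satisfy these assumptions, and we make no numerical claim about it.

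\appendix
\section{Some inequalities}\label{a:ineq}
Let $V$, $H$ and $h$ be as in \S\ref{s:ep}. Each column of $H$ has squared norm at most $h$. Hence $|H_{ij}|\le h$, and $\|v\|_\infty\le h^{1/2}\|v\|$ for $v\in V$. In a product such as $HXH$, a vector $X$ is identified with its diagonal matrix. If $|X|\le Y$ coordinatewise, then $\|HXH\|\le\|HYH\|$.

\begin{lemma}\label{l:bern}
Let $X_1,\dots,X_n$ be independent and centred with $|X_j|\le BI_j$, where the $I_j\in\{0,1\}$ are non-random. With probability at least $1-n^{-5}$,
\[
\|HXH\|+\|HX\|_\infty\le CB\{(hL\|HIH\|)^{1/2}+hL\}.
\]
\end{lemma}

This is the matrix Bernstein inequality of Tropp (2012, Theorem 1.4), together with the scalar one for each coordinate of the vector $HX$. In both cases the summands are bounded by $Bh$ and the variance by $B^2h\|HIH\|$.

\begin{lemma}\label{l:sud}
The ball $\{v\in V:\|v\|\le R\}$ contains a $t$-net in the maximum norm with at most $\exp(CR^2hL/t^2)$ points.
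\end{lemma}

The dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986) bounds the logarithm of this covering number by $C(R\,\E\|G\|_\infty/t)^2$, where $G$ is standard normal on $V$. Here $\E\|G\|_\infty\le C(hL)^{1/2}$.

\section{Proofs of the empirical process results}\label{a:ep}
\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:anchor}}}]
\emph{$1$. Revealing the errors in stages.} Let $w_k=2^{-k-1}c$ and choose $K$ with $\delta\le w_K<2\delta$, so that $K\le CL$. Put $\gamma_k=C_0(hLw_k)^{1/2}$ for a large constant $C_0$. Then $\gamma_k\le C_0L^{-1/2}w_k$ for $k\le K$.

Start with $a^0=0$, the trivial $\sigma$-field $\mathcal F_{-1}$ and $A_{j,-1}=\mathbb R$. For $0\le k\le K$, given an $\mathcal F_{k-1}$-measurable $a^k\in V$, define the windows
\[
A_{j,k}=\{x:\big||x-a_j^k|-c\big|\le w_k\},\qquad I_{j,k}=1_{(u_j\in A_{j,k})}.
\]
Obtain $\mathcal F_k$ from $\mathcal F_{k-1}$ by revealing all $I_{j,k}$ and the values of those $u_j$ with $I_{j,k}=0$. For $\chi\in\{\chi_1,\chi_2\}$ and non-random $\alpha$, let
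\[
Q_j^k(\alpha)=\E\{\chi(u_j-\alpha)\mid\mathcal F_k\},\qquad
\xi_j^k(\chi)=Q_j^k(a_j^k)-Q_j^{k-1}(a_j^k).
\]
For $k<K$ put $g^k=\tau^{-1}H\xi^k(\chi_1)$ if this vector has maximum norm at most $\gamma_k$, and $g^k=0$ otherwise. Set $a^{k+1}=a^k+g^k$ and $a^*=a^K$. Finally let $\mathcal F_{K+1}=\sigma(u)$ and $a^{K+1}=a^K$, which defines $\xi^{K+1}$. By construction
\begin{equation}\label{e:drift}
\|a^*-a^k\|_\infty\le C\gamma_k,\qquad \|a^k\|_\infty\le C(hL)^{1/2}.
\end{equation}

For large $n$ the windows are nested, because $w_{k+1}+\gamma_k\le w_k$. Each window is determined by the previous stage. By induction, given $\mathcal F_k$, the unrevealed $u_j$ are therefore independent standard normals conditioned on $A_{j,k}$. Put $M_{j,-1}=1$ and $M_{j,k}=I_{j,k}/\int_{A_{j,k}}\f$. The denominator is of exact order $w_k$. For each non-random set $J$, the product $\prod_{j\in J}M_{j,k}$ is a martingale with mean one.

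Let $G_j\ge0$ be non-random functions that vanish at distance more than $w_k$ from $\{-c,c\}$. Then
\[
\E\Big\{\prod_{j\in J}G_j(u_j-a_j^k)\Bigm|\mathcal F_{k-1}\Big\}=\prod_{j\in J}M_{j,k-1}\int G_j(x)\f(x+a_j^k)\,dx .
\]
Taking expectations gives, for any fixed $\eta>0$ and large $n$,
\begin{equation}\label{e:dom}
\E\prod_{j\in J}G_j(u_j-a_j^k)\le\prod_{j\in J}\sup_{|\alpha|\le\eta}\int G_j(x)\f(x+\alpha)\,dx .
\end{equation}
For $k=0$ this needs no condition on the supports, since $a^0=0$.

\emph{$2$. Concentration at each stage.} Suppose $\|HM_{k-1}H\|\le2$, so that $\|HI_{k-1}H\|\le Cw_k$. Let $X$ have conditionally independent and centred coordinates given $\mathcal F_{k-1}$, with $|X|\le CI_{k-1}/w_k$. Lemma \ref{l:bern} shows that, with conditional probability at least $1-n^{-5}$,
\begin{equation}\label{e:stage}
\|HXH\|+\|HX\|_\infty\le C(hL/w_k)^{1/2}.
\end{equation}
Apply this to $X=M_k-M_{k-1}$. The bounds sum to $\OO(L^{-1/2})$ over $k\le K$, so by induction $\|HM_kH\|\le2$ for all $k\le K$. Applying it to $X=\xi^k(\chi_1)/w_k$ gives $\|H\xi^k(\chi_1)\|_\infty\le\tau\gamma_k$ for $k\le K+1$, provided $C_0$ is large. Thus $g^k$ is never truncated.

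On $|\alpha-a_j^k|\le w_k/2$ the first two derivatives of $Q_j^k$ are bounded by $C(1+M_{j,k})$. For a revealed coordinate this holds because $u_j-\alpha$ stays away from $\pm c$. For an unrevealed one, $Q_j^k(\alpha)$ is the integral of a polynomial in $x-\alpha$ against $\f(x)$ over
\[
[\alpha-c,\;a_j^k-c+w_k]\cup[a_j^k+c-w_k,\;\alpha+c],
\]
divided by $\int_{A_{j,k}}\f$. Let $T_j^k=\dot Q_j^k(a_j^k)$ denote the derivative. Differentiating $Q_j^{k-1}(\alpha)=\E\{Q_j^k(\alpha)\mid\mathcal F_{k-1}\}$ shows that $X=T^k-\dot Q^{k-1}(a^k)$ is conditionally centred, and it meets the other conditions for (\ref{e:stage}). For $k\ge1$ we also have $|\dot Q^{k-1}(a^k)-T^{k-1}|\le C\gamma_{k-1}(1+M_{k-1})$. Finally $\dot Q_j^{-1}(0)=-\lambda$, where $\lambda=\tau$ for $\chi_1$ and $\lambda=0$ for $\chi_2$. Summing over the stages gives
\begin{equation}\label{e:slope}
\|H(T^k+\lambda)H\|\le C(hL/w_k)^{1/2},\qquad k\le K.
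\end{equation}
The events of this step fail with total probability at most $CLn^{-5}$.

\emph{$3$. Parts $(a)$ and $(c)$.} Since $\E\chi(u_j)=0$, telescoping gives
\[
\chi(e^*)=\sum_{k=0}^{K+1}\xi^k(\chi)+\sum_{k=0}^{K-1}\{Q^k(a^{k+1})-Q^k(a^k)\}.
\]
The $k$th bracket is the coordinatewise product $(T^k+Y^k)g^k$ with $|Y^k|\le C\gamma_k(1+M_k)$. Now $g^k\in V$ and $\|g^k\|\le n^{1/2}\gamma_k$. By (\ref{e:slope}), the projection of the bracket on $V$ differs from $-\lambda g^k$ by at most $Cn^{1/2}hL$. Summing over the $K$ stages,
\begin{equation}\label{e:tele}
\Big\|H\chi(e^*)-H\sum_{k=0}^{K+1}\xi^k(\chi)+\lambda a^*\Big\|\le Cn^{1/2}\delta .
\end{equation}
For $\chi_1$ we have $H\sum_k\xi^k=\tau a^*+H\xi^K+H\xi^{K+1}$, and the last two terms have norm at most $Cn^{1/2}\delta$. This proves $(a)$.

Write $\E_k$ for expectation given $\mathcal F_k$. Then
\[
\sum_k\xi_j^k(\chi)-\chi(u_j)=\sum_k(\E_k-\E_{k-1})\{\chi(u_j-a_j^k)-\chi(u_j)\}.
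\]
The terms are uncorrelated across $j$ and $k$, and by (\ref{e:drift}) each has second moment at most $C(hL)^{1/2}$. Thus $g'\{\sum_k\xi^k(\chi)-\chi(u)\}$ is centred with variance at most $CnL(hL)^{1/2}=\oo(n)$. For $\chi_1$, combine this with the formula for $H\sum_k\xi^k$. For $\chi_2$, take $g$ constant and use (\ref{e:tele}). This proves $(c)$.

\emph{$4$. Reduction of $(b)$.} Fix a small $\eta\in(0,1/8)$. Let $R\ge n^{1/2}\delta/\eta$ and $t_0=\eta Rn^{-1/2}\ge\delta$. Let $B(\alpha,t)$ be the set of points within $t$ of the segment from $c$ to $c+\alpha$, or of the segment from $-c$ to $-c+\alpha$. Its length is at most $2|\alpha|+4t$. We claim that, outside an event of probability $CLn^{-4}$,
\begin{equation}\label{e:flip}
\sum_{j=1}^n|\Lambda_j|\,|e_j^*|\,1_{\{e_j^*\in B(\Delta_j,t_0)\}}\le0.487R^2
\quad\text{for all }\Delta,\Lambda\in V\text{ of norm at most }R.
\end{equation}
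For $R\ge5n^{1/2}$ this follows from $\|e^*\|\le2n^{1/2}$, which fails with exponentially small probability. So the claim gives (\ref{e:flip}) on a whole geometric grid of radii with ratio $1.005$, at the cost of $CL$ events.

Given $\Delta,\zeta,S$ as in $(b)$, take the smallest grid point $R\ge\|\Delta\|$ with $t_0\ge\zeta$. Every $j$ at which $S$ and $S^*$ differ has $e_j^*\in B(\Delta_j,t_0)$. Maximising over $\Lambda$ gives $\|H(D_S-D_{S^*})e^*\|\le0.487R$. Together with $(a)$ this proves $(b)$. It remains to prove the claim.

\emph{$5$. Sorting coordinates by size.} Let $t_m=2^mt_0$, for $m$ up to the first index with $t_m\ge4R$. For each $m$ take an $\eta t_m$-net from Lemma \ref{l:sud}, and let $\Delta^m,\Lambda^m$ be the approximants of $\Delta,\Lambda$. For $m\ge1$ put $j$ in $J_m$ if $m$ is the largest index with $\max(|\Delta_j^m|,|\Lambda_j^m|)>t_m/2$. Put the remaining coordinates in $J_0$.

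On $J_m$ we have $\max(|\Delta_j|,|\Lambda_j|)\le2t_m$, and this maximum is at least $t_m/4$ if $m\ge1$. Hence
\begin{equation}\label{e:classes}
\sum_m|J_m|t_m^2\le33R^2,\qquad t_m\le4h^{1/2}R\quad\text{if }J_m\ne\emptyset .
\end{equation}
For $j\in J_m$ define $B_j=B(\Delta_j^m,t_0+2\eta t_m)$ and $\omega_j=|\Lambda_j^m|+\eta t_m\le3t_m$. The collection $(J_m,B_j,\omega_j)$ is determined by the approximants at levels $m$ and above. Summing a geometric series, it takes at most $\exp(\mathcal N_m)$ values, where $\mathcal N_m=CR^2hL/(\eta t_m)^2$.

\emph{$6$. Bounding each class.} Given $m$, let $k\le K$ be the largest stage with $w_k\ge8t_m$, or $k=0$ if there is none. Put $v=u-a^k$. Either $k=K$ or $w_k<16t_m$, so (\ref{e:drift}) gives $\|e^*-v\|_\infty\le\eta\min(t_m,1)$ for large $n$. For $j\in J_m$, the $j$th term of (\ref{e:flip}) is therefore at most
\[
Y_j=\omega_j(|v_j|+\eta)1_{(v_j\in B_j)}.
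\]
If $k\ge1$, the set $B_j$ lies within $8t_m\le w_k$ of $\{-c,c\}$.

Fix one value of the collection and put $\lambda_m=\eta/(3t_m)$. Expand $\prod_j\{1+(e^{\lambda_mY_j}-1)\}$ and apply (\ref{e:dom}) to each term. Using $e^y-1\le ye^y$, and writing $|B_j|$ for length, we get
\[
\E\exp\Big(\lambda_m\sum_{J_m}Y_j\Big)\le\exp\Big(\lambda_m\phi_\eta\sum_{J_m}\omega_j|B_j|\Big),
\quad
\phi_\eta=\sup_{x,\,|\alpha|\le\eta}(|x|+\eta)e^{\eta(|x|+\eta)}\f(x+\alpha).
\]
By Markov's inequality and a union bound, outside an event of probability $n^{-4}$ all values of the collection satisfy
\[
\sum_{J_m}Y_j\le\phi_\eta\sum_{J_m}\omega_j|B_j|+3t_m(\mathcal N_m+4L)/\eta .
\]
Sum over the non-empty classes. By (\ref{e:classes}), the last terms total at most
\[
CR^2hL/(\eta^3t_0)+Ch^{1/2}RL/\eta=\oo(R^2),
\]
because $t_0\ge hL^2$ and $R\ge h^{1/2}L^2$. Also $\omega_j\le|\Lambda_j|+2\eta t_m$ and $|B_j|\le2|\Delta_j|+4t_0+10\eta t_m$. The Cauchy--Schwarz inequality and (\ref{e:classes}) then give $\sum_j\omega_j|B_j|\le(2+C\eta)R^2$. As $\eta\to0$ we have $2\phi_\eta\to2\f(1)<0.484$, so a small $\eta$ yields (\ref{e:flip}).
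\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:incr}}}]
The functions $F_{p,i}$ are bounded and piecewise Lipschitz, and $u_i$ has a bounded density given $r_i$. Hence $\sum_i\E\{F_{p,i}(\theta)-F_{p,i}(\theta^\dagger)\}^2\le Cn\,\mathsf d$. Cover $\Theta$ by $\exp(CnhL)$ cells of diameter $n^{-2}$. Bernstein's inequality and a union bound give the result for all pairs of cell centres. The oscillation of $F_{p,i}$ over a cell is bounded and has mean $\OO(n^{-2})$. By Bernstein's inequality again, with high probability the oscillations sum to at most $CnhL$ in every cell.
\end{proof}

\section{Proofs of the main results}\label{a:main}
Take $\sigma=1$. By equivariance we may also take $\gamma=\gamma_x=0$.

\subsection{Results for many controls}
\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:stall}}}]
Write $b=b_n$ and $\varepsilon=y-x\beta_0=u-bx$. The coordinates of $\varepsilon$ are i.i.d.\ centred normal with variance $\nu^2\to1$. The output $S$ is a function of $\varepsilon$ alone.

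\emph{$1$. Size and scale of $S$.} The sets $\{(\varepsilon,w):|\varepsilon-w'g|>t\}$, indexed by $g$ and $t$, have Vapnik--Chervonenkis dimension $\OO(d)=\oo(n)$. So they satisfy a uniform law of large numbers. Integrating over the level gives, for each fixed $t$,
\begin{equation}\label{e:ulln}
\sup_{a\in\operatorname{span}W}\Big|\frac1n\sum_i\big[\min\{(\varepsilon_i-a_i)^2,t^2\}-\E\min\{(U-a_i)^2,t^2\}\big]\Big|=\op(1).
\end{equation}
The expectation is strictly increasing in $|a_i|$. It follows that, uniformly over all sets $A$,
\[
\RSS(A)/n\ge\E\min(U^2,t^2)-t^2(1-|A|/n)-\op(1).
\]
The function $\Gamma(p)=\sup_t\{\E\min(U^2,t^2)-t^2(1-p)\}$ is continuous on $[0,1]$, with $\Gamma(\psi_t)=\tau_t$ and derivative $t^2$ at $\psi_t$. By Dini's theorem finitely many $t$ approximate the supremum uniformly. Therefore
\begin{equation}\label{e:gamma}
\RSS(A)/n\ge\Gamma(|A|/n)-\op(1)\quad\text{uniformly in }A.
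\end{equation}
The derivative of $\log\{\Gamma(p)/p^q\}$ at $p=\psi_t$ is $(t^2\psi_t/\tau_t-q)/\psi_t$. By (\ref{e:mono}), $\Gamma(p)/p^q$ has its unique minimum on $[1/2,1]$ at $\psi$, and $\psi>0.68$.

The least squares fit of $\varepsilon$ on $W$ has squared norm $\Op(d)$. So the starting set has size $n\psi+\op(n)$ and $\RSS\le n\tau+\op(n)$. Each exchange lowers $\Psi$ and changes the size by one. By (\ref{e:gamma}) the size never reaches $n/2$, with high probability, and at the end
\begin{equation}\label{e:size}
|S|/n\to\psi,\qquad\RSS(S)/n\to\tau,\qquad t^2:=q\,\RSS(S)/|S|\to c^2
\end{equation}
in probability. The total decrease of $\log\Psi$ is $\op(1)$, so there are $\op(n/h_-)=\op(n^{3/2})$ exchanges.

\emph{$2$. A gap around the cut-off.} Note that $q>3$ by (\ref{e:mono}). The matrix $W'D_SW$ is invertible. Otherwise some observation could be added without changing $\RSS$, and $\Psi$ would be multiplied by at most $(1+1/n)^{-3}<1-h_-/n$. Put
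\[
M=I-W(W'D_SW)^{-1}W'D_S,\qquad e=M\varepsilon,\qquad g_i=w_i'(W'D_SW)^{-1}w_i\ge h_- .
\]
Then $P_S=D_SM$. The $i$th row of $M$ has squared norm $m_i^2=1-g_i$ for $i\in S$ and $m_i^2=1+g_i$ for $i\notin S$. By the least squares updating formulas, exchanging observation $i$ changes $\RSS$ by $e_i^2/m_i^2$ in absolute value. If $m_i=0$, then $e_i=0$ and $\RSS$ is unchanged.

No exchange is accepted at $S$. Using $(1\pm1/|S|)^q\ge1\pm q/|S|$ and $q>3$, we obtain for large $n$
\begin{equation}\label{e:gap}
e_i^2\le m_i^2t^2(1+h_-/3)\quad(i\in S),\qquad
e_i^2\ge m_i^2t^2(1-h_-/3)\quad(i\notin S).
\end{equation}
In particular $S=\{i:|e_i|\le t\}$. By (\ref{e:size}),
\[
\sum_i\min(e_i^2,c^2)\le\RSS(S)+c^2(n-|S|)=n\E\min(U^2,c^2)+\op(n).
\]
So (\ref{e:ulln}) shows that, for each $\epsilon>0$, only $\op(n)$ coordinates have $|e_i-\varepsilon_i|>\epsilon$. Hence
\begin{equation}\label{e:close}
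\|P_S\varepsilon-\chi_1(\varepsilon)\|^2=\op(n).
\end{equation}

\emph{$3$. The estimate on $S$.} Write $z=\lambda_z\varepsilon+z^\circ$ and $x=\lambda_x\varepsilon+x^\circ$, where the pairs $(z_i^\circ,x_i^\circ)$ are i.i.d.\ centred normal and independent of $\varepsilon$. Here $\lambda_z=-b\pi/\nu^2$, $\lambda_x=\OO(1)$ and $\E z_i^\circ x_i^\circ=\pi+\OO(b)$. Given $\varepsilon$, the projection $P_S$ is fixed and has rank $|S|-d$. Conditional means and variances give
\[
z'P_Sx=n\pi\psi\{1+\op(1)\},\qquad z'P_Sz=n\psi\{1+\op(1)\}.
\]
By (\ref{e:close}), $z^{\circ\prime}P_S\varepsilon=z^{\circ\prime}\chi_1(\varepsilon)+\op(n^{1/2})$. The difference $z^{\circ\prime}\chi_1(\varepsilon)-z'\chi_1(u)$ is a sum of i.i.d.\ centred terms with variance $\oo(1)$. Thus
\[
z'P_S\varepsilon=-nb\pi\tau\{1+\op(1)\}+z'\chi_1(u)+\op(n^{1/2}).
\]
Put $\beta_\Delta=\widehat\beta_S-\beta_0=z'P_S\varepsilon/z'P_Sx$. Then $\beta_\Delta=-\varsigma^2b+K_n/\psi+\op(|b|+n^{-1/2})$. Since $1-\varsigma^2=\varrho$, this is (\ref{e:stall}).

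\emph{$4$. The gap survives.} The 2SLS residuals are
\[
e^+=M(\varepsilon-\beta_\Delta x)=(1-\beta_\Delta\lambda_x)e-\beta_\Delta Mx^\circ .
\]
With high probability $c\widehat\sigma_S=t\{1+\OO(|\beta_\Delta|)\}$. Conditioning on $\varepsilon$ also shows that $|(Mx^\circ)_i|\le CL^{1/2}m_i$ for all $i$, with high probability. Put $\epsilon_0=CL^{1/2}|\beta_\Delta|$. Then $\epsilon_0\le C\kappa_0h_-+\Op\{(L/n)^{1/2}\}$, which is below $h_-/4$ with high probability if $\kappa_0$ is small. As $h_-\le d/n\to0$, the bounds (\ref{e:gap}) give
\begin{align*}
|e_i^+|/(c\widehat\sigma_S)&\le(1-h_-)^{1/2}\{(1+h_-/3)^{1/2}+\epsilon_0\}<1, && i\in S,\\
|e_i^+|/(c\widehat\sigma_S)&\ge(1+h_-)^{1/2}\{(1-h_-/3)^{1/2}-\epsilon_0\}>1, && i\notin S.
\end{align*}
So $S$ is a fixed point. The limits of $\widehat\sigma_S$ and $\se_S$ follow from (\ref{e:size}) and step 3. This proves $(a)$.

\emph{$5$. A regular fixed point.} Start instead from $\{i:|\varepsilon_i|\le\nu c\}$, and allow exchanges only in the band $B=\{i:\big||\varepsilon_i|/\nu-c\big|\le0.1\}$. Step 1 is unchanged. The output $S$ contains $\{i:|\varepsilon_i|<0.9\nu\}$, and $\psi_{0.9}>0.63$. So Lemma \ref{l:bern} gives $W'D_SW\ge0.6\,W'W$. The inequalities (\ref{e:gap}) hold for $i\in B$.

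Apply Theorem \ref{t:anchor} to $\varepsilon/\nu$ and $V=\operatorname{span}W$, simultaneously for all cut-offs in a grid of mesh $1/n$ in $[c-0.05,c+0.05]$. Take the grid point nearest to $t/\nu$. Outside $B$, the set $S$ agrees with $S^*$. Inside $B$, it follows the rule $|e_i|\le t$. Part $(b)$ of that theorem therefore applies with $\Delta=(\varepsilon-e)/\nu-a^*$ and $\zeta=1/n$. The normal equations $HD_S(e^*-\Delta)=0$ give
\[
0.6\|\Delta\|\le0.49\|\Delta\|+Cn^{1/2}h_+L^2 .
\]
Hence $\|e-\varepsilon\|_\infty\le C\{(h_+L)^{1/2}+n^{1/2}h_+^{3/2}L^2\}\to0$. The observations outside $B$ thus obey the rule with a fixed margin, and (\ref{e:close}) and step 3 follow as before. Step 4 applies inside $B$. Outside $B$ it is enough that $\|e^+-e\|_\infty=\Op(L^{1/2}|\beta_\Delta|)=\op(1)$. So $S$ is a fixed point.

Finally $\|bx\|_\infty=\op(1)$, so $S$ contains $\{i:|u_i|\le0.8\}$ with high probability. This set is independent of $Z$, and $\psi_{0.8}>0.57$. Lemma \ref{l:bern}, applied conditionally on $z$, shows that $S$ is regular.
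\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Corollary \ref{c:dense}}}]
For $b_n=\xi n^{-1/2}$ with $\xi$ fixed, Theorem \ref{t:stall} gives $\mathcal T_S=|\pi|\tau^{1/2}(\varrho\xi+n^{1/2}K_n/\psi)+\op(1)$. The variable $n^{1/2}K_n$ is tight and does not depend on $\xi$. Letting $\xi$ run through a wide and fine finite grid proves the first statement. The choices $b_n=\pm\kappa_0h_-L^{-1/2}$ prove the second. The Hausman-type statistic is treated in the same way, as $n^{1/2}(\widetilde\beta-\beta)$ is tight.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:panel}}}]
\emph{$1$. Selection within a group.} Consider one group, with $\varepsilon=u-bx\in\mathbb R^T$, and let $|t-c|\le0.1$. Call a non-empty subset $A$ stable if the absolute deviations of $\varepsilon$ from its mean over $A$ are below $t\{1-1/(3T)\}$ on $A$ and above $t\{1+1/(3T)\}$ off $A$. Let $A_0$ minimise $\varepsilon'P_A\varepsilon+t^2(T-|A|)$, with ties broken in a fixed order. The updating formulas above, with $g_i=1/|A_0|\ge1/T$, show that $A_0$ is stable.

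Let $\mathcal A$ be the family of stable sets that differ from $A_0$ by at most one element. With probability $\lambda$ choose the $A\in\mathcal A$ that maximises $z'P_A\varepsilon$, and otherwise the one that minimises it. Define
\[
F_1=\E z'P_A\varepsilon,\quad F_2=\E(\varepsilon'P_A\varepsilon-\varsigma^2t^2|A|/c^2),\quad F_3=\E z'P_Ax,\quad F_4=\E|A| .
\]
At each $(t,b)$ the selected sets are almost surely locally constant. By dominated convergence, the four functions are continuous in $(\lambda,t,b)$.

\emph{$2$. Signs at $b=0$.} Now $\mathcal A$ is independent of $z$. Suppose $T-1$ errors are near zero and the last is near $t\{1+1/(2T)\}$, an event of positive probability. Then $\mathcal A$ contains both the whole group and the group without the last observation, and the two vectors $P_A\varepsilon$ differ. Hence $F_1>0$ at $\lambda=1$ and $F_1<0$ at $\lambda=0$.

Next let $T\to\infty$. The function $\Gamma(p)+t^2(1-p)$ has its unique minimum at $\psi_t$. So (\ref{e:gamma}), and comparison with the set $\{i:|\varepsilon_i|\le t\}$, give $|A_0|/T\to\psi_t$ and $\varepsilon'P_{A_0}\varepsilon/T\to\tau_t$ in mean, uniformly in $t$. Conditioning on $\varepsilon$ gives $\E z'P_{A_0}x=\pi(\E|A_0|-1)$. Replacing $A_0$ by a member of $\mathcal A$ changes $\varepsilon'P_A\varepsilon$ by at most $2t^2$, and $z'P_Ax$ by at most $C\|z\|_\infty\|x\|_\infty$. Thus, uniformly in $\lambda$ and $t$,
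\[
F_2/T\to\tau_t-\varsigma^2t^2\psi_t/c^2,\qquad F_3/T\to\pi\psi_t,\qquad F_4/T\to\psi_t .
\]
Fix a large $T$. By (\ref{e:mono}), $F_2>0$ at $t=c-0.1$ and $F_2<0$ at $t=c+0.1$. Also $F_3\ne0$ and $F_4>T/2$ throughout.

\emph{$3$. The fixed point.} By compactness these strict inequalities persist for $|b|\le b_T$. The Poincar\'e--Miranda theorem then provides $(\lambda,t)$ with $F_1=F_2=0$. Use this selection independently in every group, and let $S$ be the union. The central limit theorem gives $\widehat\beta_S=\beta+b+\Op(N^{-1/2})$ and $c\widehat\sigma_S=t+\Op(N^{-1/2})$. The 2SLS residuals differ from the deviations in step 1 by $\Op\{(L/N)^{1/2}\}$ uniformly. With high probability this is within the fixed margin of stability, so $S$ is a fixed point.
\end{proof}

\subsection{Results for the spread of the fixed points}
\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:upper}}}]
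\emph{$1$. Notation.} Let $V=\operatorname{span}Z$. A coefficient vector whose first entry is $\beta+b$ has residuals $e=u-br-a$ in the original data, where $a\in V$ and $b=z'a/(n\pi)$. A \emph{fit} is such an $a$ together with a scale $s$, and it selects $S=\{i:|e_i|\le cs\}$. Take $a^*$ from Theorem \ref{t:anchor}, and put $b^*=z'a^*/(n\pi)$ and $\iota=(L/n)^{1/2}+\delta$. Part $(c)$ of that theorem gives
\begin{equation}\label{e:bstar}
|b^*-K_n/\tau|\le C\delta+\op(n^{-1/2}).
\end{equation}
With high probability $|b^*|\le C\iota$, $|\sum_i\chi_2(e_i^*)|\le Cn\iota$, $\|r\|_\infty\le CL^{1/2}$ and $\|r\|\le Cn^{1/2}$. For a fit define
\[
\mathcal D=n^{-1/2}\|a-a^*\|,\quad \zeta=L^{1/2}|b|+|s-1|,\quad \mathcal E=\mathcal D+\zeta+\iota,\quad
\Xi=L(h\mathcal E)^{1/2}+L^{1/2}\mathcal E^2 .
\]

\emph{$2$. Three expansions.} We claim that with high probability, for all fits with $\mathcal E\le1/2$,
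\begin{align}
n^{-1/2}\|HD_Se^*\|&\le0.49\,\mathcal D+C(\zeta+\iota),\label{e:one}\\
n^{-1}z'\chi_1(e,s)&=-\pi\tau(b-b^*)+\OO(\Xi),\label{e:two}\\
n^{-1}\textstyle\sum_i\chi_2(e_i,s)&=-2\tau(1-\varrho_\sigma)(s-1)+\OO(|b|+\iota+\Xi),\label{e:three}
\end{align}
where $\varrho_\sigma=c(c^2-\varsigma^2)\f(c)/\tau$. The first is Theorem \ref{t:anchor}$(b)$.

For the other two, apply Lemma \ref{l:incr} with $\theta^\dagger=(a^*,0,1)$, and with $g=z$ or $g$ constant. The stochastic error is $\OO\{L(h\mathcal E)^{1/2}\}$. The means $\mu_p$ have bounded first and second derivatives. At $(0,0,1)$ the gradient of $\mu_1$ is $(-\tau,0,0)$, while $\partial_a\mu_2=0$ and $\partial_s\mu_2=-2\tau(1-\varrho_\sigma)$. The Taylor remainders contribute $\OO[L^{1/2}\{(hL)^{1/2}+\mathcal E\}\mathcal E]=\OO(\Xi)$. Finally $|z'\chi_1(e^*)|\le Cn\delta\le Cn\Xi$. This proves the claim.

By (\ref{e:mono}), the function $\mu_2(0,0,s)=\tau_{cs}-\varsigma^2s^2\psi_{cs}$ vanishes on $(0,\infty)$ only at $s=1$, where its derivative is negative. So $0<\varrho_\sigma<1$. We also note that, for each fixed $\epsilon>0$ and large $n$,
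\begin{equation}\label{e:absorb}
L^{1/2}\Xi\le\epsilon\mathcal E+C_\epsilon hL^3\qquad\text{whenever }\mathcal E=\oo(1/L).
\end{equation}

\emph{$3$. Regular fixed points are near the truth.} Take the fit at a regular fixed point of the altered data, and let $S$ be the set it selects in the original data. The two residual vectors agree outside $n_o$ coordinates. Therefore
\begin{equation}\label{e:approx}
\begin{gathered}
\|H\chi_1(e,s)\|\le Csn_oh^{1/2},\qquad|z'\chi_1(e,s)|\le Csn_oL^{1/2},\\
\Big|\sum_i\chi_2(e_i,s)\Big|\le Cs^2n_o,\qquad HD_SH\ge(1/2-n_oh)H .
\end{gathered}
\end{equation}
Let $\nu$ be the standard deviation of $u_i-br_i$, and put $\alpha=a/\nu$ and $t=cs/\nu$. Write $r$ as a combination of $u$ and an independent standard normal vector $v$. Then $\varepsilon=(u-br)/\nu$ equals $u\cos\varphi+v\sin\varphi$ for some angle $\varphi$. At fixed parameter values,
\[
\big|\E\varepsilon_i1_{(|\varepsilon_i-\alpha_i|\le t)}\big|=|\f(t-\alpha_i)-\f(t+\alpha_i)|\le2\f(1)|\alpha_i| .
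\]
Given $(u,v)$, the set $S$ is cut out by two half-spaces in dimension $\OO(nh)$. It thus takes at most $\exp(CnhL)$ values as $(\varphi,\alpha,t)$ varies. Symmetrise, and apply Hoeffding's inequality over these sets and over a $1/2$-net of the unit sphere of $V$. This gives
\[
\E\sup_{\varphi,\alpha,t}\|H(D_S\varepsilon-\E D_S\varepsilon)\|\le C(nhL)^{1/2}\,\E(\|u\|_\infty+\|v\|_\infty)\le C(nh)^{1/2}L .
\]
Since $HD_S\alpha=HD_S\varepsilon-H\chi_1(e,s)/\nu$, it follows that
\[
(1/2-n_oh)\|\alpha\|\le0.484\|\alpha\|+\Op\{(nh)^{1/2}L\}+Ctn_oh^{1/2}.
\]
The constants lie in $V$, so $|S|\ge n/2-n_o$. The third bound in (\ref{e:approx}) then gives $t\le C(1+n^{-1/2}\|\alpha\|)$ with high probability. As $n_o\le n^{1/2}$, we conclude that $n^{-1/2}\|\alpha\|=\Op(h^{1/2}L)$ and that $t\le C$.

Now $|b|/\nu\le Cn^{-1/2}\|\alpha\|$ and $|\nu-1|\le C|b|$. Hence $|b|+n^{-1/2}\|a\|=\Op(h^{1/2}L)$, and $s\le C$. In particular $\|e-u\|=\op(n^{1/2})$, and $|S|\ge n/2-n_o$ forces $cs\ge0.6$. Lemma \ref{l:incr} with $\theta^\dagger=(0,0,1)$ and (\ref{e:approx}) give $\mu_2(0,0,s)=\Op(h^{1/2}L)$. So $|s-1|=\Op(h^{1/2}L)$. Altogether $\mathcal E=\Op(h^{1/2}L^{3/2})=\op(1/L)$, uniformly over regular fixed points.

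\emph{$4$. Part $(a)$.} We have $a-a^*=e^*-e-br$. Combining (\ref{e:approx}) with (\ref{e:one})--(\ref{e:three}) gives
\begin{gather*}
\mathcal D\le C\{\zeta+\iota+n_o(h/n)^{1/2}\},\qquad|b-b^*|\le C(\Xi+n_oL^{1/2}/n),\\
|s-1|\le C(|b|+\iota+\Xi+n_o/n).
\end{gather*}
Add these and use (\ref{e:absorb}) to obtain
\[
\mathcal E\le C\epsilon_n,\qquad \epsilon_n=Ln^{-1/2}+hL^3+n_oL(h/n)^{1/2}.
\]
Since $n_o^2\le n$, we have $L^{1/2}\epsilon_n^2\le ChL^4$. Moreover
\[
L(h\epsilon_n)^{1/2}\le L^{3/2}h^{1/2}n^{-1/4}+hL^{5/2}+n_o^{1/2}h^{3/4}L^{3/2}n^{-1/4},
\]
and the first term on the right is at most $hL^4+n^{-1/2}/L$. Insert these bounds into the inequality for $|b-b^*|$ and use (\ref{e:bstar}). This proves (\ref{e:upper}).

\emph{$5$. One round of the iteration.} Assume the conditions of $(b)$ and put $\kappa=L^{-3}$. Consider fits with $\mathcal E=\OO(h^{1/2}L)$. For them $\|a\|_\infty+\zeta=\OO(n^{1/2}hL)=\oo(\kappa)$. So $S$ differs from $S^\circ=\{i:|u_i|\le c\}$ only within $B=\{i:\big||u_i|-c\big|\le\kappa\}$.

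Lemma \ref{l:bern} gives $\|H(D_{S^\circ}-\psi)H\|+\|HD_BH\|\le C\kappa$. By symmetry $D_{S^\circ}r$ is centred. Chebyshev's inequality then gives $\|HD_{S^\circ}r\|\le\kappa n^{1/2}$ and $\|D_Br\|^2\le C\kappa n$ with high probability. Hence, for all these fits,
\begin{equation}\label{e:jac}
\|H(D_S-\psi)H\|\le C\kappa,\qquad\|HD_Sr\|\le C\kappa n^{1/2}.
\end{equation}
Mark the next fit by a superscript $+$. It solves $HD_S(u-b^+r-a^+)=0$, which has a unique solution by (\ref{e:jac}). Equivalently,
\[
HD_S(a^+-a^*+b^+r)=HD_Se^*,\qquad HD_S\{a^+-a+(b^+-b)r\}=H\chi_1(e,s).
\]
Using $HD_Se^+=0$, the new scale satisfies
\[
\varsigma^2|S|\{(s^+)^2-s^2\}=\sum_i\chi_2(e_i,s)+\OO(n|b^+-b|+\|a^+-a\|^2).
\]
Apply (\ref{e:one}) and $\psi>0.68$ to the first of these equations. Multiply the second by $z'$ and apply (\ref{e:two}). Apply (\ref{e:three}) to the third. With (\ref{e:jac}) this yields
\begin{align*}
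\mathcal D^+&\le0.75\,\mathcal D+C(\zeta+\iota),\\
|b^+-b^*|&\le\varrho|b-b^*|+C(\Xi+\kappa\mathcal E),\\
|s^+-1|&\le\{\varrho_\sigma+\oo(1)\}|s-1|+C(|b-b^*|+\iota+\Xi+\kappa\mathcal E).
\end{align*}

\emph{$6$. Part $(b)$.} Put $\mathcal Q=\mathcal D+C_1|s-1|+C_2L^{1/2}|b-b^*|$, and choose first $C_1$ and then $C_2$ large. We have $\mathcal E\le\mathcal Q+C\epsilon_n$. Step 5 and (\ref{e:absorb}) give $\mathcal Q^+\le\theta_0\mathcal Q+C\epsilon_n$ for a constant $\theta_0<1$.

Full-sample 2SLS has $b=\Op(n^{-1/2})$, $\|a\|^2=\Op(nh)$ and $s-1=\Op(n^{-1/2})$. So it has $\mathcal Q\le h^{1/2}L$ with high probability. Since $\epsilon_n\le Ch^{1/2}L$, induction keeps all iterates in the region of step 5. After $\OO(L)$ rounds, $\mathcal E\le C\epsilon_n=\OO(Ln^{-1/2})$, and then $\Xi+\kappa\mathcal E=\oo(n^{-1/2})$. After $\OO(L)$ further rounds, $|b-b^*|=\oo(n^{-1/2})$ uniformly. Now use (\ref{e:bstar}).

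The bounds (\ref{e:jac}) hold for the iterates and, by step 4, for regular fixed points. They give $|S|=n\psi+\oo(n)$, $z'P_Sz=n\psi+\oo(n)$ and $z'P_Sx=n\pi\psi+\oo(n)$. All the $t$-statistics therefore equal $|\pi|(n/\tau)^{1/2}K_n+\op(1)$. This is asymptotically standard normal by Lindeberg's theorem.
\end{proof}

Corollary \ref{c:threshold} follows from Theorem \ref{t:upper}$(a)$, applied conditionally on $z$, and from Theorem \ref{t:stall}$(b)$ with $b_n=\pm\kappa_0h_-L^{-1/2}$.

\subsection{Results for inference and the Hausman-type test}
\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:exact}}}]
Put $\bar n=n-d$, and let $\bar z,\bar x,\bar y$ be the residuals on $W$. Their joint law is invariant under orthogonal transformations of the $\bar n$-dimensional complement of $W$. This space contains the range of $P_S$. Let $\mathcal G$ be the Gram matrix of the three vectors. Then $\widetilde\beta$ is a function of $\mathcal G$, and $\widetilde e=\bar y-\bar x\widetilde\beta$ is orthogonal to $\bar z$. By invariance, the direction of $\widetilde e$ is independent of $\mathcal G$. Given $(\mathcal G,\widetilde e)$, the direction of $\bar z$ is uniform in the $(\bar n-1)$-dimensional complement of $(W,\widetilde e)$.

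The vector $P_S\widetilde e-\vartheta\widetilde e$ lies in that complement and has squared norm $\vartheta(1-\vartheta)\|\widetilde e\|^2$. The cosine of its angle with $\bar z$ is $\mathcal R$. So $\mathcal R$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{\bar n-1}$, independently of $(\mathcal G,\widetilde e)$. This proves $(a)$.

For $(b)$, write $\bar x=\alpha_1\bar z+\alpha_2\widetilde e+x^\perp$ with $x^\perp$ orthogonal to $\bar z$ and $\widetilde e$. Then $\alpha_1=\pi+\op(1)$, $\alpha_2=\Op(1)$ and $\|x^\perp\|=\Op(\bar n^{1/2})$. Given $(\mathcal G,\widetilde e)$, the pair $(\bar z,x^\perp)$ is uniformly rotated and $P_S$ is fixed. Second moments on the sphere give $z'P_Sx=\pi\tr P_S+\op(\bar n)$. Hence
\[
\bar n^{1/2}\pi(\widehat\beta_S-\beta)=\bar n^{1/2}\pi(\widetilde\beta-\beta)+A\,\bar n^{1/2}\mathcal R+\op(1),
\qquad A=\frac{\bar n\{\vartheta(1-\vartheta)\}^{1/2}}{\tr P_S}.
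\]
The first term on the right is a function of $\mathcal G$, and $A$ is a function of the direction of $\widetilde e$. These two variables and $\mathcal R$ are therefore independent. The first term and $\bar n^{1/2}\mathcal R$ are asymptotically standard normal, and $A$ is bounded with high probability. Since $\bar n\pi^2v_S^2=1+A^2+\op(1)$, the result follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{} Acemoglu, D., Naidu, S., Restrepo, P. and Robinson, J. A. (2019). Democracy does cause growth. \emph{Journal of Political Economy} 127, 47--100.
\bibitem{} Broderick, T., Giordano, R. and Meager, R. (2020). An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.
\bibitem{} Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
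\bibitem{} Chen, S. and Bien, J. (2020). Valid inference corrected for outlier removal. \emph{Journal of Computational and Graphical Statistics} 29, 323--334.
\bibitem{} Forneron, J.-J. (2023). Occasionally misspecified. arXiv:2312.05342.
\bibitem{} Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218, 178--215.
\bibitem{} Hawkins, D. M. (1994). The feasible solution algorithm for least trimmed squares regression. \emph{Computational Statistics and Data Analysis} 17, 185--196.
\bibitem{} Hawkins, D. M. and Olive, D. J. (1999). Improved feasible solution algorithms for high breakdown estimation. \emph{Computational Statistics and Data Analysis} 30, 1--11.
\bibitem{} He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{Journal of Multivariate Analysis} 73, 120--135.
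\bibitem{} Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Annals of Statistics} 1, 799--821.
\bibitem{} Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{Journal of the Royal Statistical Society A} 168, 109--126.
\bibitem{} Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.
\bibitem{} Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. \emph{Econometrics} 1, 53--70.
\bibitem{} Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. \emph{Scandinavian Journal of Statistics} 43, 321--348.
\bibitem{} Klooster, J. and Zhelonkin, M. (2024). Resistant inference in instrumental variable models. arXiv:2403.16844.
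\bibitem{} Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probability Theory and Related Fields} 172, 983--1079.
\bibitem{} Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Annals of Statistics} 17, 382--400.
\bibitem{} Milliken, G. A. and Graybill, F. A. (1970). Extensions of the general linear hypothesis model. \emph{Journal of the American Statistical Association} 65, 797--807.
\bibitem{} Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proceedings of the American Mathematical Society} 97, 637--642.
\bibitem{} Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Annals of Statistics} 13, 1403--1417.
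\bibitem{} Ruppert, D. and Carroll, R. J. (1980). Trimmed least squares estimation in the linear model. \emph{Journal of the American Statistical Association} 75, 828--838.
\bibitem{} Silva-S\'anchez, D. and Lederman, R. R. (2025). An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952.
\bibitem{} Telgarsky, M. and Vattani, A. (2010). Hartigan's method: k-means clustering without Voronoi. \emph{Proceedings of AISTATS}, 820--827.
\bibitem{} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
\bibitem{} Welsh, A. H. (1989). On M-processes and M-estimation. \emph{Annals of Statistics} 17, 337--361.
\bibitem{} Welsh, A. H. and Ronchetti, E. (2002). A journey in single steps: robust one-step M-estimation in linear regression. \emph{Journal of Statistical Planning and Inference} 103, 287--310.
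\end{thebibliography}

\end{document}
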